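# Optimal evaluation exponents for deterministic objective-free optimization on spheres, cubes and compact feasible sets of dimension two or three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some penalty-free methods for equality constrained optimization judge a trial point by its KKT residuals and never evaluate the objective. This paper studies what that choice costs in gradient evaluations. The methods are deterministic, the objective has a bounded Lipschitz gradient, and the constraints are fixed, smooth and regular, with a compact feasible set of dimension $d\ge2$. We prove that finding an $\varepsilon$-KKT point without objective values requires $\Omega(\varepsilon^{-1+\gamma})$ evaluations for every $\gamma>0$, even if derivatives of all orders are available. We also give an objective-free method with evaluation exponent $\alpha_d=\max\{1,2(d-1)/(d+1)\}$. This exponent is therefore optimal on every such feasible set of dimension two or three. Using a lower bound of Ou, Paudice and Wang, we show that it is optimal on spheres and cubes of every dimension $d\ge2$. Giving up objective values doubles the exponent on the square, and leaves it unchanged on spheres and cubes with $d\ge4$.

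**Keywords:** nonlinear programming, equality constrained optimization, objective-function-free method, evaluation complexity, lower bound.

## 1. Introduction

Filter methods [7, 15] were designed to remove the penalty parameter from constrained optimization. Pei, Dong and Kong [13] removed the objective function as well. Their filter records the constraint violation and the norm of the Lagrangian gradient, so only derivatives of the objective are needed. Gratton and Toint [9] gave an objective-free method with an $O(\varepsilon^{-2})$ bound for full-rank equality constraints, and Bellavia et al. [2] treated general smooth constraints. In high dimension, $\varepsilon^{-2}$ is also the optimal first-order rate with objective values [4]. This raises the question whether objective values can always be discarded without loss.

When the number $d$ of degrees of freedom is fixed, faster methods exist. On the square, Vavasis [14] proved a lower bound $\Omega(\varepsilon^{-1/2})$, and Hollender and Zampetakis [10] matched it. On the cube, Bubeck and Mikulincer [3] obtained the exponent $2(d-1)/(d+1)$ by alternating cuts with descent. Ou, Paudice and Wang [12] proved this exponent optimal for deterministic methods when $d\ge4$. All these methods compare objective values.

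Less is known without values. Chewi, Bubeck and Salim [6] proved that deterministic gradient-only methods need $\Omega(\varepsilon^{-2})$ evaluations on the whole space. Zhou, Sugiyama and Suzuki [16] gave gradient-only trapping methods, including a deterministic one with $O(\varepsilon^{-1})$ evaluations on the square. To our knowledge, it was not known whether that exponent can be improved. In the circuit model, finding a KKT point on the square is CLS-complete when the objective is supplied [8] and PPAD-complete when only its gradient is supplied [17].

This paper proves the following for deterministic methods, objectives with bounded Lipschitz gradients, and fixed $d\ge2$.

1. On the cube and on every compact regular feasible set, objective-free methods need $\Omega(\varepsilon^{-1+\gamma})$ evaluations for every $\gamma>0$ (Theorem 3.2).
2. On the same sets, an objective-free method needs $O(\varepsilon^{-\alpha_d})$ evaluations, with one extra logarithmic factor for $d=3$ (Theorem 3.1).
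3. The exponent $\alpha_d$ is optimal on all these sets when $d\in\{2,3\}$, and on spheres and cubes for all $d\ge2$ (Theorem 3.3). The lower bound for $d\ge4$ rests on [12].

The main new ingredient is the first result. The adversary of [6] returns the same gradient at every query. This fails on a cube, where a constant field has a KKT point at a corner. It has no analogue on an even-dimensional sphere, where every tangent field vanishes somewhere. Our adversary returns a constant gradient only inside a ball that shrinks after each query. The function is built behind the moving boundary. Near each earlier query, its gradient is turned to the promised value without passing through zero.

The construction uses Cartan-type exceptional sets [5] and McShane's extension formula [11]. Prescribing a gradient in this way is related in spirit to Alberti's theorem [1]. Building a hard function in stages while preserving old replies is also used in [12], with a different geometry. The upper bound is the method of [3] with objective values replaced by quadrature. Its case $d=2$ on the square is already in [16].

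Section 2 states the algorithm. Section 3 proves the upper and lower bounds, and Section 4 compares them with the bounds for methods that use objective values.

Norms are Euclidean, $B(x,r)$ is an open ball, and $D^if$ is the $i$-th derivative of $f$. Constants may depend on the dimensions, the constraints and the fixed parameters of a statement. They never depend on $\varepsilon$ or on the objective.

## 2. A cutting approach without objective values

Consider the problem

$$\min_x\ f(x)\quad\text{subject to}\quad c(x)=0,\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$. Write $g=\nabla f$, $A=\nabla c$, $M=\{x:c(x)=0\}$ and $d=n-m$. A point $x$ is an *$\varepsilon$-KKT point* if

$$\min_y\|g(x)-A(x)y\|\le\varepsilon\quad\text{and}\quad\|c(x)\|\le\varepsilon.\tag{2}$$

We also consider the minimization of a function $h$ over a cube $I\subset\mathbb R^d$. There, $x\in I$ is an $\varepsilon$-KKT point if

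$$\operatorname{res}_h(x):=\operatorname{dist}(-\nabla h(x),N_I(x))\le\varepsilon,$$

where $N_I(x)$ is the normal cone. We first describe the method on a cube. It will be applied to (1) in a chart of $M$.

Let $\nabla h$ be $L$-Lipschitz on $I$, and let $x^+$ be the projection of $x-\nabla h(x)/L$ onto $I$. The projection inequality and the descent lemma give

$$h(x^+)\le h(x)-\tfrac L2\|x^+-x\|^2,\qquad \operatorname{res}_h(x^+)\le2L\|x^+-x\|.\tag{3}$$

They also give $h\le h(x)$ on the segment $[x,x^+]$. In particular, a step with $\operatorname{res}_h(x^+)>\varepsilon$ decreases $h$ by more than $\varepsilon^2/(8L)$.

The first lemma recovers values on a cross section from gradients. For $s\ge1$ put

$$\Psi(s)=\begin{cases}s,&d=2,\\ s\log^2(2s),&d=3,\\ s^{(d-1)/2},&d\ge4.\end{cases}$$

**Lemma 2.1.** *Let $S\subseteq I$ be a box of diameter $\ell$, let $x\in S$, and let $H\subset S$ be a box of dimension $d-1$. Let $s\ge1$ and $\eta=L\ell^2/s$. With $O(\Psi(s))$ gradient evaluations one can compute a piecewise affine function $\hat h$ on $H$ such that $|\hat h(y)-(h(y)-h(x))|\le\eta$ for all $y\in H$.*

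**Proof.** On a segment of length $l$, the rectangle rule with $N$ gradients computes the increment of $h$ with error at most $Ll^2/(2N)$.

Subdivide $H$ dyadically. Generation $j$ has $2^{j(d-1)}$ boxes of diameter at most $2^{-j}\ell$. Stop at the least $J\ge0$ with $4^J\ge s$. Join $x$ to the centre of $H$, and join every other centre to the centre of its parent box. The segments of generation $j$ have length at most $2^{-j}\ell$.

Choose positive weights with $\sum_{j=0}^Jw_j\le1$, and use $\lceil4^{-j}s/w_j\rceil$ gradients on each segment of generation $j$. The value at each centre of generation $J$ is then known, relative to $h(x)$, within $\eta/2$. Linearizing $h$ at these centres adds at most $\eta/2$. The total cost is

$$O\Big(2^{J(d-1)}+s\sum_{j=0}^J2^{j(d-3)}/w_j\Big).$$

Take $w_j=2^{-j/2}/4$ if $d=2$, $w_j=1/(J+1)$ if $d=3$, and $w_j=2^{-(J-j)/2}/4$ if $d\ge4$. In each case the cost is $O(\Psi(s))$. □

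For $X>0$, let $s(X)\ge1$ minimize $\Psi(s)+X^2/s$.

**Algorithm I**

**Given** a cube $I$, a Lipschitz constant $L$, a tolerance $\varepsilon$ and a point $x\in I$.

**Initialize** $S=I$.

**Loop**

1. Set $\ell=\operatorname{diam}S$, $X=L\ell/\varepsilon$ and $\eta=L\ell^2/s(X)$. Let $H$ be the section that bisects a longest side of $S$.
2. Compute $\hat h$ by Lemma 2.1, and let $z$ minimize it. If $\hat h(z)>-\eta$, set $z=x$.
3. Starting from $z$, take $\lceil16L\eta/\varepsilon^2\rceil$ projected gradient steps on $I$. **Stop** if a step reaches an $\varepsilon$-KKT point.
4. Replace $x$ by the last point, and $S$ by the half of $S$ that contains it.

**End**

**Lemma 2.2.** *Algorithm I is well defined. It stops no later than the first round with $X\le1/2$. If the starting point satisfies $h(x)<\min_{\partial I}h$, its output lies in the interior of $I$.*

**Proof.** We show that $h(x)<h(y)$ for every $y$ on the boundary of $S$ relative to $I$. Initially this boundary is empty.

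Step 2 gives $h(z)\le h(x)$ and $h(z)\le\min_Hh+2\eta$. The segments traced in Step 3 have values at most $h(x)$, so they cannot leave $S$. If Step 3 does not stop, it decreases $h$ by more than $2\eta$. The new point is then strictly lower than every point of $H$, and the property is preserved.

If $X\le1/2$, the first step has length at most $\varepsilon/(2L)$, and the algorithm stops by (3). The last assertion holds because no iterate is higher than the starting point. □

## 3. Evaluation complexity

**Assumptions G**

(G1) The map $c$ is fixed and infinitely differentiable. The set $M$ is nonempty, and $\{x:\|c(x)\|\le\varepsilon_0\}$ is compact for some $\varepsilon_0>0$. The matrix $A$ has full column rank on $M$, and $d\ge2$.

(G2) The gradient $g$ is 1-Lipschitz and $\|g\|\le1$ on $\mathbb R^n$.

The *cube problem* is to find an $\varepsilon$-KKT point on $[0,1]^d$, with $d\ge2$, for a function with a 1-Lipschitz gradient.

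A method knows the constraints and may perform arbitrary computations. Only evaluations involving the objective are counted. A method is *objective-free* if these evaluations return derivatives but no values. Its evaluation points are unrestricted, and its output need not be one of them.

**Theorem 3.1.** *Under Assumptions G, and also for the cube problem, a deterministic objective-free method finds an $\varepsilon$-KKT point with*

$$O(\varepsilon^{-1})\ \ (d=2),\qquad O(\varepsilon^{-1}\log(1/\varepsilon))\ \ (d=3),\qquad O(\varepsilon^{-2(d-1)/(d+1)})\ \ (d\ge4)$$

*gradient evaluations.*

**Proof.** A round of Algorithm I costs $O(1+\Psi(s)+X^2/s)$ with $s=s(X)$. Compare with the choices $s=X$, $s=X/\log X$ and $s=X^{4/(d+1)}$ in the three cases. For large $X$, the cost is $O(X)$, $O(X\log X)$ and $O(X^{2(d-1)/(d+1)})$, respectively. The value of $X$ halves every $d$ rounds. Summing the costs proves the result for the cube.

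For (1), fix a component of $M$. Choose finitely many smooth charts $\phi_i:I=[-1,1]^d\to M$ such that the sets $\phi_i((-\frac12,\frac12)^d)$ cover this component. Fix smooth paths in it from a base point to the points $\phi_i(0)$. There is a constant $L$ such that every $h_i=f\circ\phi_i$ has an $L$-Lipschitz gradient of norm at most $L/2$. There is also a constant $\kappa>0$ such that $\|\nabla h_i(z)\|\le\kappa\varepsilon$ implies (2) at $\phi_i(z)$.

Take $s$ and $\eta$ as in the first round of Algorithm I with tolerance $\kappa\varepsilon$. Apply Lemma 2.1 to every face of every chart, and integrate along the fixed paths with $O(1/\eta)$ evaluations. This determines $f$ on $\Sigma=\bigcup_i\phi_i(\partial I)$ within $2\eta$, up to one additive constant, at cost $O(\Psi(s))$. We obtain a point of value at most $\min_\Sigma f+4\eta$.

From this point take gradient steps with step size $1/L$, each in a chart whose inner cube contains the current point. Within $O(1+\eta/\varepsilon^2)$ steps we find an $\varepsilon$-KKT point or a point of value below $\min_\Sigma f$. In the second case, run Algorithm I from that point in a chart containing it. By Lemma 2.2, its output is interior to the chart, and so it satisfies (2). The preliminary work has the same order of cost as one round. □

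The next four lemmas construct the adversary. We begin with the geometry of sparse sets.

Let $0<\rho\le R$ and $\theta>0$. For a finite set $Y\subset\mathbb R^n$, let $\nu(x,r)$ be the number of its points in $B(x,r)$. Call $Y$ *$(\theta,\rho,R)$-sparse* if $\nu(x,R)\le\theta R/\rho$ for all $x$. For such a set and $\lambda\ge1$, define

$$\Omega(\lambda)=\{x:\ r<\lambda\rho\,\nu(x,r)\text{ for some }r\in(0,R]\}.$$

We call such an $r$ a *witness* for $x$. Every witness is less than $\lambda\theta R$. The set $\Omega(\lambda)$ increases with $\lambda$. It is the union, over nonempty $Y'\subseteq Y$, of the sets $\bigcap_{y\in Y'}B(y,\min\{R,\lambda\rho|Y'|\})$. Hence it is open and has finitely many components.

**Lemma 3.1.** *Suppose $\lambda\theta\le1/16$.*

(i) *$\Omega(\lambda)$ contains $B(y,\lambda\rho)$ for every $y\in Y$, and $\Omega(2\lambda)$ contains every point within distance $\rho$ of a point of $\Omega(\lambda)$.*

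(ii) *Every component of $\Omega(\lambda)$ has diameter at most $4\lambda\theta R$.*

(iii) *If $\zeta\notin\Omega(16\lambda)$ and $r\le R/2$, then $\{\|x-\zeta\|:x\in\Omega(\lambda)\}\cap[0,r]$ has Lebesgue measure at most $r/2$.*

**Proof.** If $Y$ is nonempty, then $\rho\le\theta R$, and the first part of (i) follows. If $r$ is a witness for $x$, then $r+\rho<2\lambda\rho\,\nu(x,r)\le R$. This gives the second part.

For (ii) and (iii), fix $\zeta$. Consider the points $x\in\Omega(\lambda)$ with $\|x-\zeta\|\le r$ that have a witness $s\le s_0$. The open interval with centre $\|x-\zeta\|$ and length $2s$ contains more than $s/(\lambda\rho)$ of the numbers $\|y-\zeta\|$, where $y\in Y\cap B(\zeta,r+s_0)$ and repetitions are counted. Any compact subset of the union of these intervals has a finite subcover in which no point is covered more than twice. Hence the union has measure at most

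$$4\lambda\rho\,\nu(\zeta,r+s_0).\tag{4}$$

Suppose a component contains $\zeta$ and a point at distance at least $r$ from it, where $r\le R/2$. Then its distances from $\zeta$ cover $[0,r]$. Taking $s_0=R/2$ in (4) gives $r\le4\lambda\theta R$. Since $4\lambda\theta<1/2$, this proves (ii).

In (iii), a point with $\|x-\zeta\|\le r$ has no witness $s\ge r$. Otherwise $B(x,s)\subseteq B(\zeta,2s)$ would give $\zeta\in\Omega(2\lambda)$. So (4) applies with $s_0=r$. Since $16\lambda\rho\,\nu(\zeta,2r)\le2r$, the bound is at most $r/2$. □

Put $C_0=3\sqrt n$. The next lemma collapses a set to points, with a Lipschitz constant that does not depend on the number of points in $Y$.

**Lemma 3.2.** *Let $64\lambda\le\Lambda$ and $\Lambda\theta\le1/16$, and let $G$ be a component of $\Omega(\Lambda)$. There is a smooth map $U:\mathbb R^n\to\mathbb R^n$, compactly supported in $G\cap\Omega(64\lambda)$, such that*

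$$DU=\mathrm{Id}\ \text{ on }G\cap\Omega(\lambda),\qquad\|DU\|\le C_0,\qquad\|D^iU\|\le C_i\rho^{1-i}\quad(i\ge2).$$

*The constants $C_i$ depend only on $n$ and $i$. The map is determined by $\rho$, $G\cap\Omega(2\lambda)$ and $G\cap\Omega(32\lambda)$.*

**Proof.** Put $E=G\cap\Omega(2\lambda)$ and $O=G\cap\Omega(32\lambda)$. If $O$ is empty, take $U=0$. Otherwise let $\delta(x,\tilde x)$ be the infimum, over polygonal paths from $x$ to $\tilde x$, of the length of the part outside $E$. This is a pseudometric bounded by the Euclidean distance.

Let $\zeta,\tilde\zeta\in\partial O$ and $r=\|\zeta-\tilde\zeta\|$, so that $r\le R/4$. Since $O$ is a union of components of $\Omega(32\lambda)$, we have $\zeta\notin\Omega(32\lambda)$. Along any path from $\zeta$ to $\tilde\zeta$, the distance from $\zeta$ takes every value in $[0,r]$. By Lemma 3.1(iii), the part inside $E$ accounts for a set of such values of measure at most $r/2$. Therefore

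$$\|\zeta-\tilde\zeta\|\le2\delta(\zeta,\tilde\zeta).\tag{5}$$

Define $\Xi(x)=x$ outside $O$, and

$$\Xi_l(x)=\inf_{\zeta\in\partial O}\{\zeta_l+2\delta(\zeta,x)\},\qquad x\in\overline O,\quad l=1,\dots,n.$$

By (5), the two definitions agree on $\partial O$. Each $\Xi_l$ is 2-Lipschitz on $\mathbb R^n$ and locally constant on $E$.

Let $U$ be the convolution of $x-\Xi(x)$ with a fixed mollifier scaled to radius $\rho/2$. Lemma 3.1(i) gives the stated support and $DU=\mathrm{Id}$ on $G\cap\Omega(\lambda)$. The derivative bounds hold because each coordinate of $x-\Xi(x)$ is 3-Lipschitz. □

Now write $x=(x',x'')\in\mathbb R^d\times\mathbb R^{n-d}$, and let $\nabla'$ be the gradient with respect to $x'$. The criticality measure for the constraint $x''=0$ is

$$\chi_f(x)=\|\nabla'f(x)\|+\|x''\|.$$

Fix an integer $p\ge1$. Let $\mathcal S(b,R)$ consist of the smooth functions on $\mathbb R^n$ with $\|D^if\|\le bR^{1-i}$ for $1\le i\le p+1$.

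**Lemma 3.3.** *Let $d\ge2$, $a\in(0,1]$ and $b\ge1$. There are constants $\theta>0$ and $b^+\ge1$, depending only on $a,b,n,p$, with the following property. For $0<\rho\le R$, one can assign to every $f\in\mathcal S(b,R)$ and every $(\theta,\rho,R)$-sparse set $Y$ a function $f^+\in\mathcal S(b^+,\rho)$ such that:*

(i) *$f^+-x_1$ is constant on $B(y,4\rho)$ for each $y\in Y$;*

(ii) *$\chi_f(x)\ge a$ implies $\chi_{f^+}(x)\ge a/8$;*

(iii) *$f^+=f$ near $x$ if $B(x,R/2)$ misses $Y$, or if $f-x_1$ is constant on $B(x,R/2)$;*

(iv) *$f^+$ near $x$ is determined by the restrictions of $f$ and $Y$ to $B(x,R)$.*

**Proof.** Set

$$J=\lceil112\,C_0b/a\rceil,\qquad\lambda_i=4\cdot64^{J-i}\ \ (0\le i\le J),\qquad\theta=\frac{a}{64(1+C_0)^2b\lambda_0}.$$

Outside $\Omega(\lambda_0)$ put $f^+=f$. In each component $G$ of $\Omega(\lambda_0)$, choose a point $x_G$ and let $v=\nabla f(x_G)$. All choices below are made by a fixed rule depending only on $G$ and $v$.

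Join $v$ to the first unit vector $e_1$ as follows. Rotate $v'$ to the direction of $e_1$, change its length monotonically to 1, and then shrink $v''$ to zero. The rotation is the only step that needs $d\ge2$, and it is omitted if $v'=0$. This path has length at most $7b$. Dividing it equally gives $v=v_0,\dots,v_J=e_1$ with

$$\|v_i-v_{i-1}\|\le\frac a{16C_0},\qquad\|v_i'\|\ge\min\{\|v'\|,1\}.\tag{6}$$

If $v=e_1$, all the $v_i$ equal $e_1$.

For $1\le i\le J$, let $U_i$ be the map of Lemma 3.2 with $\lambda=\lambda_i$ and $\Lambda=\lambda_0$. Put $\bar f(x)=f(x)-\langle v,x\rangle$, and define on $G$

$$f^+(x)=\langle v,x\rangle+\sum_{i=1}^J\langle v_i-v_{i-1},U_i(x)\rangle+\bar f\big(x-U_J(x)\big).\tag{7}$$

The maps $U_i$ have compact support in $G$, so $f^+$ is smooth on $\mathbb R^n$. The chain rule and $\rho\le R$ give $f^+\in\mathcal S(b^+,\rho)$ for a suitable $b^+$.

On $G\cap\Omega(4)$, every $DU_i$ is the identity, so $\nabla f^+=e_1$. This proves (i).

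We have $\operatorname{diam}G\le4\lambda_0\theta R$ and $\|U_J\|\le C_0\operatorname{diam}G$. For $x\in G$, both $x$ and $x-U_J(x)$ are therefore within

$$\frac{aR}{16(1+C_0)b}\le\frac R{16}\tag{8}$$

of every point of $G$. At both points, $\|\nabla\bar f\|\le a/(16(1+C_0))$.

Let $i$ be the largest index with $x\in\Omega(\lambda_i)$. Then $DU_l(x)=\mathrm{Id}$ for $l\le i$, and $DU_l(x)=0$ for $l\ge i+2$. Differentiating (7) and using (6), we obtain

$$\|\nabla f^+(x)-v_i\|\le a/16+a/16=a/8.$$

Suppose $\chi_f(x)\ge a$. If $\|x''\|\ge a/2$, then (ii) is immediate. Otherwise $\|\nabla'f(x)\|\ge a/2$. Then $\|v'\|\ge a/4$, so $\|v_i'\|\ge a/4$ and $\|\nabla'f^+(x)\|\ge a/8$. This proves (ii).

The first case of (iii) holds because all witnesses are less than $R/16$. In the second case, if $x\in G$, then $v=e_1$, and (8) shows that $\bar f$ is constant at all points used in (7). Thus $f^+=f$ on $G$.

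Finally, the bound on witnesses shows that $Y\cap B(x,R)$ determines $\Omega(\lambda)\cap B(x,R/2)$ for all $\lambda\le\lambda_0$. It therefore determines the component containing $x$, if there is one, and its maps $U_i$. Together with (8), this proves (iv). □

The following lemma shows how to apply these modifications as the queries arrive, without changing an earlier answer. By the *reply* of $f$ at $q$ we mean the germ of $f-f(q)$ at $q$. It determines all derivatives at $q$.

**Lemma 3.4.** *Let $d\ge2$ and $k\ge1$. Suppose $f_0\in\mathcal S(b_0,1)$ and $\chi_{f_0}\ge a$ on $\{1/2\le\|x\|\le2\}$, where $a\in(0,1]$ and $b_0\ge1$. There are constants $Q$ and $b_*$ such that the following holds for every positive integer $\mu$, with $T=\mu^k$. To each sequence $q_1,q_2,\dots$ of at most $T$ points one can assign $f\in\mathcal S(b_*,(Q\mu)^{-k-1})$ such that:*

(i) *$f=f_0$ outside $B(0,3/2)$;*

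(ii) *$\chi_f(q_t)\ge8^{-k}a$ whenever $\|q_t\|\le2$;*

(iii) *the reply of $f$ at $q_t$ depends only on $q_1,\dots,q_t$.*

**Proof.** *Construction.* For $j=1,\dots,k$, let $\theta_j$ and $b_j$ be the constants supplied by Lemma 3.3 for $8^{1-j}a$ and $b_{j-1}$. Put $b_*=b_k$ and $K=(8\sqrt n+1)^n$. Choose $Q\ge12$ with $Q\ge3K/\theta_j$ for all $j$. Define

$$\rho_j=(Q\mu)^{-j-1},\qquad T_j=\mu^{k-j},\qquad\sigma_t=1-\frac t{2T}.$$

Call the query $q_t$ *hidden* if $\|q_t\|<\sigma_t$. Call a hidden query *$j$-early* if

$$\|q_t\|<\sigma_{t-1}-4\rho_{j-1}.$$

Queries are counted by their indices $t$. Since $4\rho_{k-1}<1/(2T)$, every hidden query is $k$-early.

Let $\Gamma_j$ be the cubic grid of mesh $\rho_j/\sqrt n$. Every point is within $\rho_j/2$ of $\Gamma_j$, and every ball of radius $4\rho_j$ contains at most $K$ of its points. Call $y\in\Gamma_j$ *heavy* if $B(y,4\rho_j)$ contains at least $T_j$ queries that are $j$-early. Starting with $Z_0=\emptyset$, put

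$$Y_j=\{y\in\Gamma_j\setminus Z_{j-1}:y\text{ is heavy}\},\qquad Z_j=\{x:\operatorname{dist}(x,Y_j\cup Z_{j-1})<\rho_j\}.$$

We show next that $Y_j$ is $(\theta_j,\rho_j,\rho_{j-1})$-sparse. We can then obtain $f_j\in\mathcal S(b_j,\rho_j)$ by applying Lemma 3.3 to $f_{j-1}$ and $Y_j$, and set $f=f_k$.

*Sparsity.* A hidden query that is not $j$-early satisfies

$$\|q_t\|<\sigma_t<\|q_t\|+4\rho_{j-1}.$$

If such queries lie in one ball of radius $4\rho_j$, their values $\sigma_t$ lie in an interval of length $5\rho_{j-1}$. Their number is therefore at most

$$10T\rho_{j-1}+1\le2T_j.\tag{9}$$

Suppose $j\ge2$ and a ball $B$ of radius $\rho_{j-1}$ contains some $y\in Y_j$. Choose $\tilde y\in\Gamma_{j-1}$ within $\rho_{j-1}/2$ of $y$. Since $y\notin Z_{j-1}$, we have $\tilde y\notin Y_{j-1}\cup Z_{j-2}$. Hence $\tilde y$ is not heavy. By (9), the ball $B(\tilde y,4\rho_{j-1})$ contains at most $3T_{j-1}$ hidden queries.

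This ball contains all balls of radius $4\rho_j$ centred in $B$. Counting incidences gives

$$|Y_j\cap B|\le3KT_{j-1}/T_j=3K\mu\le\theta_j\rho_{j-1}/\rho_j.$$

For $j=1$, the same bound follows because there are at most $T_0=T$ queries in all.

*Properties (i) and (ii).* The set $Y_j$ lies in $B(0,1+4\rho_j)$. Lemma 3.3(iii) now gives (i).

Let $y\in Y_i$. The function $f_i-x_1$ is constant on $B(y,4\rho_i)$. By Lemma 3.3(iii), each later level $j$ reduces the radius on which this holds by at most $\rho_{j-1}/2$. Since $\sum_{l\ge i}\rho_l\le2\rho_i$, the function $f-x_1$ is constant on $B(y,3\rho_i)$.

If $q_t$ is hidden, a nearest point of $\Gamma_k$ is heavy, because $T_k=1$. Thus $q_t\in Z_k$, so $q_t$ is within $2\rho_i$ of some $Y_i$. Consequently

$$f-x_1\ \text{ is constant near every hidden query.}\tag{10}$$

In particular, $\chi_f\ge1$ at hidden queries. Every other query has $\|q_t\|\ge1/2$, and (ii) follows from $k$ applications of Lemma 3.3(ii).

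*Property (iii).* For hidden queries this is (10). For the others, fix $t$ and put

$$V_j=\{x:\|x\|>\sigma_t-4\rho_j\}.$$

We claim that $f_j$ and $Z_j$, restricted to $V_j$, depend only on $q_1,\dots,q_t$. This is clear for $j=0$.

By the definitions and Lemma 3.3(iv), the value $f_j(x)$ and membership of $x$ in $Z_j$ are determined by $f_{j-1}$, $Z_{j-1}$ and the $j$-early queries in $B(x,2\rho_{j-1})$. If $x\in V_j$, this ball lies in $V_{j-1}$. A $j$-early query with index $s>t$ satisfies $\|q_s\|<\sigma_t-4\rho_{j-1}$, so it lies outside $V_{j-1}$. The claim follows by induction.

If $q_t$ is not hidden, it belongs to the open set $V_k$. This proves (iii). □

We can now prove the main lower bound.

**Theorem 3.2.** *Suppose (G1) holds, or let the feasible set be $[0,1]^d$ with $d\ge2$. Fix an integer $p\ge1$ and $\gamma>0$. Consider a deterministic objective-free method that finds an $\varepsilon$-KKT point for every smooth $F$ with $\|D^iF\|\le1$ for $1\le i\le p+1$. In the worst case it makes*

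$$\Omega(\varepsilon^{-1/p+\gamma})$$

*evaluations, even if each evaluation returns derivatives of all orders. In particular, the lower bound under Assumptions G, and for the cube problem, is $\Omega(\varepsilon^{-1+\gamma})$.*

**Proof.** Fix a smooth compactly supported $u:\mathbb R^n\to\mathbb R$ whose restriction to $M$ is a Morse function. Around its finitely many critical points on $M$, choose disjoint charts $\psi$ of $\mathbb R^n$ onto $B(0,3)$. Each chart sends its critical point to 0, and its last $m$ coordinates are a constant multiple of $c$.

In each chart let $f_0$ be a smooth compactly supported function that equals $u\circ\psi^{-1}$ near $\overline B(0,2)$. On this ball, $\chi_{f_0}$ vanishes only at 0. So Lemma 3.4 applies. Fix $k$, use common constants for all charts, and let $T=\mu^k$.

Run a method that makes at most $T-1$ evaluations, and regard its output as one more query. Apply Lemma 3.4 in every chart, representing queries outside that chart by a point of norm 3. Let $\tilde u$ equal the resulting $f\circ\psi$ on each set $\psi^{-1}(B(0,2))$, and equal $u$ elsewhere.

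By the chain rule, there is a constant $C\ge1$ such that

$$F=\tau\tilde u,\qquad\tau=C^{-1}(Q\mu)^{-p(k+1)},$$

satisfies the required derivative bounds. Answer the $t$-th query using the function $F$ constructed from the first $t$ queries. By Lemma 3.4(iii), the final $F$ gives all the same answers. Since the method is deterministic, this is its actual run on that single objective.

The level sets of $c$ are the sets $\{x''=\mathrm{const}\}$ in each chart. Hence, on $\psi^{-1}(\overline B(0,2))$, the measure $\chi_f\circ\psi$ is comparable to

$$\min_y\|\nabla\tilde u(x)-A(x)y\|+\|c(x)\|.\tag{11}$$

Outside these sets, (11) has a positive lower bound by (G1) and compactness. By Lemma 3.4(ii), its value at the output is therefore at least a constant $a_*>0$ independent of $\mu$. Since $\tau\le1$, the output is not an $\varepsilon$-KKT point of $F$ if $\varepsilon<a_*\tau/2$.

For small $\varepsilon$, choose the largest $\mu$ satisfying this inequality. Then

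$$T=\mu^k=\Omega\big(\varepsilon^{-k/(p(k+1))}\big).$$

Taking $k$ large proves the result.

For the cube, take $n=d$ and let $u$ equal the squared distance to the centre near the cube. Use one affine chart around the centre, contained in the interior. The residual of $u$ is bounded away from zero outside any neighbourhood of the centre, so the same argument applies. □

For $d\ge4$ we use the following result.

**Theorem A** ([12, Theorem 2]). *For each fixed $d\ge4$ there is $\beta>0$ such that every deterministic method for the cube problem, with access to exact values and gradients, needs*

$$\Omega\big(\varepsilon^{-2(d-1)/(d+1)}/\log^\beta(1/\varepsilon)\big)$$

*evaluations in the worst case.*

**Lemma 3.5.** *For $d\ge4$, the same bound, with $\beta+1$ in place of $\beta$, holds under (G2) for the constraint $c(x)=\|x\|^2-1$ on $\mathbb R^{d+1}$.*

**Proof.** Let $h$ be an instance of the cube problem on $I=[0,1]^d$. Subtract $h(0)$. If $|\partial_ih(0)|>\sqrt d+1$, subtract a multiple of $x_i$ that reduces this magnitude to $\sqrt d+1$ and keeps its sign. Before and after this change, $\partial_ih$ has the same fixed sign and magnitude at least 1 on $I$. KKT points with tolerance less than 1 are therefore unchanged. Thus we may assume that $h$ and $\nabla h$ are bounded by constants.

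Define the Moreau envelope

$$H(z)=\min_{x\in I}\{h(x)+\|z-x\|^2\}.$$

The inner function is 1-strongly convex with a 3-Lipschitz gradient. Its minimizer $x(z)$ is 2-Lipschitz in $z$, and $\nabla H(z)=2(z-x(z))$. After $O(\log(1/\varepsilon))$ projected gradient steps, we obtain $\tilde x(z)$ within $\varepsilon^2$ of $x(z)$, with inner residual at most $\varepsilon$. Hence

$$\operatorname{res}_h(\tilde x(z))\le\|\nabla H(z)\|+3\varepsilon.\tag{12}$$

For bounded $z$, this computation also gives $H(z)$ and $\nabla H(z)$ within $O(\varepsilon^2)$.

Form these approximate linearizations at the points of $\varepsilon\mathbb Z^d$, and blend them with a fixed smooth partition of unity scaled to this grid. Call the result $\tilde H$. On the support of its weight, each linearization differs from $H$ by $O(\varepsilon^2)$ in value and $O(\varepsilon)$ in gradient. So, on bounded sets, $\nabla\tilde H$ is $O(1)$-Lipschitz and $\nabla\tilde H-\nabla H=O(\varepsilon)$. An exact evaluation of $\tilde H$ and its gradient costs $O(\log(1/\varepsilon))$ evaluations of $h$.

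Let $\kappa$ be a smooth cutoff that equals 1 on $B(0,r)$, vanishes outside $B(0,2r)$, and has $\|\nabla\kappa\|\le2/r$. Put

$$W(z)=\|z\|^2+\kappa(z)\big(\tilde H(z)-\|z\|^2\big).$$

We have $H(z)-\|z\|^2=O(1+\|z\|)$ and $\|\nabla H(z)-2z\|\le2\sqrt d$. So for a large constant $r$ and small $\varepsilon$, we have $\|\nabla W\|\ge1$ outside $B(0,r)$.

Choose smooth compactly supported functions $\phi$ and $\omega$ on $\mathbb R$ such that $\phi'>0$ on $[-1,1]$, and $\phi(t)=t|t|$ and $\omega(t)=\operatorname{sign}t$ for $1/2\le|t|\le1$. With $\delta=1/(4r)$, define

$$F(\xi,t)=\phi(t)-\omega(t)\big(\delta^2W(\xi/\delta)-\|\xi\|^2\big),\qquad(\xi,t)\in\mathbb R^d\times\mathbb R.$$

A fixed positive multiple of $F$ satisfies (G2). On the sphere, $F=\phi(t)$ for $|t|\le1/2$, so its tangential gradient is bounded away from zero there. On the two caps $|t|\ge1/2$, it equals $\pm(1-\delta^2W(\xi/\delta))$.

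Project an $\varepsilon$-KKT point of this multiple of $F$ onto the sphere. For small $\varepsilon$, the result lies in a cap and gives $z=\xi/\delta$ with $\|\nabla W(z)\|=O(\varepsilon)$. Then $\|z\|<r$ and $\|\nabla H(z)\|=O(\varepsilon)$. By (12), we obtain an $O(\varepsilon)$-KKT point of $h$. Theorem A completes the proof. □

**Theorem 3.3.** *Let $T(\varepsilon)$ be the least worst-case number of gradient evaluations with which a deterministic objective-free method finds an $\varepsilon$-KKT point. Then*

$$\lim_{\varepsilon\to0}\frac{\log T(\varepsilon)}{\log(1/\varepsilon)}=\max\Big\{1,\frac{2(d-1)}{d+1}\Big\}$$

*in each of the following cases:*

(i) *problem (1) under Assumptions G, with $d\in\{2,3\}$;*

(ii) *problem (1) under (G2), with $c(x)=\|x\|^2-1$ and any fixed $d\ge2$;*

(iii) *the cube problem, with any fixed $d\ge2$.*

**Proof.** Theorem 3.1 gives the upper bound. For $d\in\{2,3\}$, the stated exponent is 1, and Theorem 3.2 with $p=1$ gives the lower bound. For $d\ge4$, use Lemma 3.5 on the sphere and Theorem A on the cube. □

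## 4. Comparison with methods that evaluate the objective

Table 1 lists the optimal deterministic exponents for the cube problem.

**Table 1: Exponent of $1/\varepsilon$ on $[0,1]^d$**

| $d$ | Values and gradients | Gradients only (Theorem 3.3) |
|---|---|---|
| $2$ | $1/2$ [10, 14] | $1$ |
| $3$ | between $5-\sqrt{17}$ and $1$ [12] | $1$ |
| $\ge4$ | $2(d-1)/(d+1)$ [3, 12] | $2(d-1)/(d+1)$ |

The polynomial separation for $d=2$ holds on every surface satisfying (G1), not only on the square. When values are available, Lemma 2.1 needs only the $O(\sqrt s)$ centres of its last generation. The proof of Theorem 3.1 then gives $O(\varepsilon^{-2/3})$ evaluations, whereas the objective-free exponent is 1.

Theorem 3.2 does not restrict how a method uses derivatives. It therefore covers every deterministic objective-free variant of the residual filter in [13], whatever its multipliers, Hessians, switching rule or restoration phase. This does not conflict with the convergence statement in [13], which gives no evaluation bound and assumes positive definite reduced Hessians.

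## 5. Conclusion

For deterministic methods and objectives with bounded Lipschitz gradients, we have determined the evaluation exponent of objective-free optimization on spheres and cubes of every dimension $d\ge2$, and on all compact regular feasible sets of dimension two or three. With two degrees of freedom, local derivative information cannot replace objective values without a polynomial loss. On spheres and cubes with at least four, gradients replace them with at most a polylogarithmic loss.

Three questions remain open here. The lower bound in Theorem 3.2 loses a factor $\varepsilon^{\gamma}$. For general feasible sets with $d\ge4$, our upper and lower exponents do not meet. Finally, the adversary relies on determinism and gives no bound for randomized methods.
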